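# IMPROVING THE PLUG-IN QUANTIZER FOR A NORMAL SOURCE WITH UNKNOWN MEAN AND VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar quantizer for a normal source with unknown mean and variance can be designed from $n$ independent samples by shifting and scaling fixed output levels according to the sample mean and standard deviation. This paper shows that, for $r$-th power distortion with $r\ge1$, at least two levels, and every $n\ge2$, even the best such design can be strictly improved for all means and variances at once. We also determine how much can be saved, for a fixed number of levels as $n\to\infty$, by designs that are nowhere worse. Over a compact convex parameter set with interior, the largest total saving is asymptotic to $n^{-2}$ times an explicit multiple of the Newtonian capacity of a solid of revolution. Throughout an $n^{-1/2}$ neighborhood of a nominal source, the largest saving has exact order $1/(n\log n)$.

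## I. INTRODUCTION

Abaya and Wise [1] gave conditions under which a quantizer designed for an estimated distribution is consistent. Their parametric example is a univariate normal source, for which one quantizes the normal density having the sample mean and variance. Consistency does not say whether this makes good use of the training sequence. Matsuura, Kurata and Tarpey [2] improved the choice of levels: for mean square error, the best design that commutes with changes of location and scale comes from a Student density with $n+1$ degrees of freedom. We ask whether this design can itself be beaten for every normal source, and by how much.

Related effects are known for other losses. Stein [3] improved the best equivariant estimator of a normal variance, and Zidek [4] did so for normal quantiles. Kato [5] and Boisbunon and Maruyama [6] treated predictive densities under Kullback–Leibler loss. These results do not cover quantization, where the loss is nonconvex, couples the errors in location and scale, and involves levels that are generally not known in closed form. The use of Dirichlet integrals and superharmonic functions to compare risks is due to Brown [7] and, in asymptotic form, to Levit [8]. Komaki [9] used such functions to obtain asymptotic improvements in location-scale prediction. We borrow these ideas, together with Blyth's method [10] of bounding improvements by Bayes risks.

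In this paper we will construct a strictly better quantizer design for every sample size. We will then find the asymptotic size of the best improvement, under the requirement that nothing be lost for any source at the given sample size. We have not found these results in the literature. Only scalar normal sources and independent samples are considered.

## II. DEVELOPMENT

Fix an integer $N\ge2$ and a real number $r\ge1$. A nearest neighbor quantizer is represented by its vector of levels $C=(c_1,\dots,c_N)$, taken in nondecreasing order when the order matters. We write $w+tC$ for the levels $w+tc_j$. For a standard normal variable $Y$, let

$$D(C)=E\min_j|Y-c_j|^r .$$

Since the normal density is log-concave, $D$ has a unique minimizer $C^*$ [11, Theorem 5.1]. Its levels are distinct and symmetric about zero. Let $H$ be the Hessian of $D$ at $C^*$, and let $\mathbf 1=(1,\dots,1)$. The Appendix shows that $H$ is positive definite and that $\mathbf 1^{\top}HC^*=0$. Put

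$$a=\tfrac12\mathbf 1^{\top}H\mathbf 1,\qquad b=\tfrac12C^{*\top}HC^* .$$

Both are positive. For example, $N=r=2$ gives $a=1-2/\pi$ and $b=2/\pi$.

Let $X_1,\dots,X_n,X$ be independent and normal with parameter $\theta=(\mu,\sigma)$ in the half-plane $\Theta=\mathbb R\times(0,\infty)$, where $n\ge2$. A *design* $\delta$ chooses $N$ levels from $X_1,\dots,X_n$, possibly with randomization. Its *risk* is $\sigma^{-r}E\min_j|X-\delta_j|^r$.

Let $\bar X$ and $S^2$ be the sample mean and the unbiased sample variance, and define

$$\theta\circ(w,t)=(\mu+\sigma w,\sigma t).$$

Then $(\bar X,S)=\theta\circ(W,T)$, where $W$ and $T$ are independent, $W$ is normal with mean $0$ and variance $1/n$, and $(n-1)T^2$ is $\chi^2_{n-1}$. Any design can be written as $\bar X+SC$ with $C$ depending on the data, and its risk is

$$E\,D(W+TC).\tag{1}$$

The plug-in design of [1] has a constant $C$. For constant $C$, (1) equals $E[T^r\min_j|(Y-W)/T-c_j|^r]$. This is proportional to the distortion for a scaled Student law with $n-1+r$ degrees of freedom. Hence a minimizer $C_n$ exists and has distinct levels [11, Theorems 4.1 and 4.12]. We fix one and call $\bar X+SC_n$ the *Student design*. Its risk $R_n$ does not depend on $\theta$, and the Appendix shows that

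$$R_n=D(C^*)+(a+b/2)/n+O(n^{-3/2}).\tag{2}$$

The *saving* $s_n(\theta,\delta)$ is $R_n$ minus the risk of $\delta$. We call $\delta$ *safe* if its saving is nonnegative for every $\theta$.

**Theorem 1:** *Let $n\ge2$, $N\ge2$ and $r\ge1$. There are positive constants $\kappa,\tau,\varepsilon,\gamma$, depending only on $n,N,r$, for which the design*

$$\delta=(1-\varepsilon\kappa\tau P^2)\bar X+(1-\varepsilon P)\,\chi\, SC_n,\qquad P=\frac{S}{S+\tau|\bar X|},\quad \chi=\operatorname{sgn}(X_1-X_2),$$

*satisfies $s_n(\theta,\delta)\ge\gamma\sigma/(\sigma+|\mu|)$ for every $\theta\in\Theta$.*

Thus the Student design is inadmissible. The condition $N\ge2$ is needed: for $N=1$ and $r=2$ the design is $\bar X$, which is admissible [10].

To measure total savings we use $dm=d\mu\,d\sigma/\sigma$, which is invariant under each map $\theta\mapsto\theta\circ(w,t)$. Associate with $\theta$ the circle

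$$\{(z,y)\in\mathbb R\times\mathbb R^2:\ z=\mu\sqrt{b/(4a)},\ \|y\|=\sigma\}.\tag{3}$$

For $A\subset\Theta$, let $\hat A\subset\mathbb R^3$ be the union of the corresponding circles. The Newtonian capacity $\operatorname{Cap}(\hat A)$ is the infimum of $(4\pi)^{-1}\int\|\nabla\psi\|^2$ over compactly supported Lipschitz functions with $\psi\ge1$ on $\hat A$.

**Theorem 2:** *Fix $N\ge2$ and $r\ge1$. If $A\subset\Theta$ is compact and convex with nonempty interior, then*

$$\lim_{n\to\infty}\ n^2\sup_{\delta\ \mathrm{safe}}\int_A s_n(\theta,\delta)\,dm=4\sqrt{ab}\,\operatorname{Cap}(\hat A).$$

Much larger savings are possible near a single source.

**Theorem 3:** *Fix $N\ge2$, $r\ge1$, $\lambda>0$ and $\theta_0=(\mu_0,\sigma_0)\in\Theta$. Let $A_n$ be the disc with center $\theta_0$ and radius $\lambda\sigma_0/\sqrt n$. There are positive constants $\gamma,K$ such that, for all large $n$,*

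$$\frac{\gamma}{n\log n}\le\sup_{\delta\ \mathrm{safe}}\ \inf_{\theta\in A_n}s_n(\theta,\delta)\le\frac{K}{n\log n}.$$

In view of (2), a designer with a good guess of the source can remove a fraction of order $1/\log n$ of the cost of training, and lose nothing if the guess is wrong.

Below, $K$ and $\gamma$ denote positive constants that may change from line to line. Subscripts $w,t,y,z,\mu,\sigma$ denote partial derivatives.

**Fixed sample size.** We first prove Theorem 1. Reflection of the sample about $\bar X$ shows that $\chi$ is a fair sign independent of $(\bar X,S)$. We therefore work with

$$\ell(w,t)=\tfrac12D(w+tC_n)+\tfrac12D(w-tC_n),$$

which is even in $w$ and satisfies $E\ell(W,T)=R_n$.

The functions $\ell_w,\ell_t,\ell_{ww},t\ell_{wt},t^2\ell_{tt}$ are bounded by a polynomial in $|w|$ and $t$. For the first two, this follows from the local Lipschitz bound on $|x|^r$. For the others, differentiate

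$$D(w+tC)=t^{r+1}\int\min_j|z-c_j|^r\,\varphi(w+tz)\,dz,$$

where $\varphi$ is the standard normal density. Inside expectations, derivatives of $\ell$ are evaluated at $(W,T)$.

Optimality of $C_n$ under scaling gives $E[T\ell_t]=0$. Put $d(z,t)=\min_j|z-tc_j|^r$ for the levels of $C_n$, and $Z=Y-W$. Since $E[W\mid Z]=-Z/(n+1)$ and $zd_z+td_t=rd$, we obtain

$$E[W\ell_w]=\frac{E[Zd_z(Z,T)]}{n+1}=\frac{rR_n}{n+1}>0.\tag{4}$$

The main step is to show that

$$h(\xi):=E\Big[\frac{T}{T+|\xi|}\,T\ell_t\Big]>0\quad(\xi\ne0),\qquad E[T^2\ell_t]>0.\tag{5}$$

This uses the global optimality of $C_n$. Let $\nu=n-1$, and for $u>-1$ put

$$\Phi(u)=E\,\ell\big(W,T/\sqrt{1+u}\big)-R_n .$$

Then $\Phi\ge0$ and $\Phi(u)=O(u^2)$ at zero. Also $\Phi$ has a positive limit at infinity, because $N$ levels are strictly better than one. Weighting the law of $T$ by $e^{-u\nu T^2/2}$ rescales $T$ by $(1+u)^{-1/2}$ and multiplies the total mass by $(1+u)^{-\nu/2}$. Hence

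$$E\big[(1-e^{-u\nu T^2/2})\,T\ell_t\big]=2(1+u)^{1-\nu/2}\,\Phi'(u).\tag{6}$$

For $\xi>0$, the functions $t/(t+\xi)$ and $t$ both have the form $\int_0^\infty(1-e^{-ut^2/2})v(u)\,du$, with respective weights

$$v(u)=\frac{\xi}{\sqrt{2\pi u}}\int_0^\infty ze^{-\xi z\sqrt u-z^2/2}\,dz,\qquad v(u)=\frac1{\sqrt{2\pi u^3}}.$$

The first formula follows by inserting

$$e^{-st}=\int_0^\infty \frac{s}{\sqrt{2\pi u^3}}\,e^{-s^2/(2u)}e^{-ut^2/2}\,du$$

into $\xi/(t+\xi)=\int_0^\infty\xi e^{-s\xi}e^{-st}ds$. The second is a gamma integral.

In both cases $\sqrt u\,v(u)$ is decreasing. Since $\nu\ge1$, the function $\tilde v(u)=(1+u)^{1-\nu/2}v(u)$ is strictly decreasing, and it is $O(u^{-3/2})$ at zero. Apply the representations with $\sqrt\nu\,T$ and $\sqrt\nu\,|\xi|$ in place of $t$ and $\xi$. By (6) and Fubini's theorem, each quantity in (5) is a positive multiple of

$$\int_0^\infty\tilde v\,\Phi'\,du\ \ge\ \int_0^\infty\Phi\,d(-\tilde v)>0 .$$

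In the integration by parts, the boundary term vanishes at zero and is nonnegative at infinity. This proves (5).

The function $h$ is continuous, $h(0)=0$, and $|\xi|h(\xi)\to E[T^2\ell_t]$ as $|\xi|\to\infty$. Thus $(1+|\xi|)h(\xi)$ is bounded away from zero outside each neighborhood of the origin.

Now let $\tau\le1$ and put

$$\xi=\tau\mu/\sigma,\qquad p(y,t)=\frac{t}{t+|y|},\qquad q(y,t)=y\,p(y,t)^2 .$$

The risk of the proposed design is $E\,\ell(W-\varepsilon\kappa q,\,T(1-\varepsilon p))$, with $p,q$ evaluated at $(\xi+\tau W,T)$. We have $|q|\le tp$, and

$$p(\xi+s\tau w,t)\le\frac{(1+t)(1+|w|)}{1+|\xi|}\qquad(0\le s\le1).$$

For $\varepsilon\le\min(1/2,1/\kappa)$, Taylor's formula therefore gives

$$s_n\ge\varepsilon G(\xi,\tau)-\frac{K\varepsilon^2}{(1+|\xi|)^2},\qquad G=E[pT\ell_t+\kappa q\ell_w],\tag{7}$$

where $K$ may depend on $\kappa$. Since $\ell_w$ is odd in $w$, we have $G(\xi,0)=h(\xi)$. Hence $G=h+\tau J$, where

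$$J=\int_0^1E\big[W(p_yT\ell_t+\kappa q_y\ell_w)\big]\,ds$$

and $p_y,q_y$ are evaluated at $(\xi+s\tau W,T)$. Direct calculation gives $|tp_y|=p^2$, $|q_y|\le p^2$, and $q_y\to1$ as $y\to0$. Consequently

$$|J|\le \frac K{(1+|\xi|)^2},\qquad \liminf_{(\xi,\tau)\to(0,0)}J\ \ge\ \kappa E[W\ell_w]-E|W\ell_t| .$$

By (4), we can choose $\kappa$ so that the last bound exceeds $1$. Then choose $\eta>0$ so that $J\ge1$ when $|\xi|,\tau\le\eta$. Next choose $\tau\le\eta$ so small that $\tau|J|\le h/2$ for $|\xi|\ge\eta$. We now have $G\ge\gamma/(1+|\xi|)$ for all $\xi$, and a sufficiently small $\varepsilon$ in (7) proves Theorem 1. ∎

**Long training sequences.** Theorems 2 and 3 rest on two lemmas, which are proved in the Appendix. The first evaluates a class of designs uniformly over $\Theta$.

For a smooth field $V=(\alpha,\beta)$ on $\Theta$, let

$$\delta_V=\bar X+S\big(\alpha/n+(1+\beta/n)C_n\big),$$

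with $\alpha,\beta$ evaluated at $(\bar X,S)$, and put

$$g_V=-2a\sigma\alpha_\mu-b\sigma\beta_\sigma-a\alpha^2-b\beta^2 .$$

Note that $g_V$ is concave in $V$. Let $\partial$ stand for either of the operators $\sigma\,\partial/\partial\mu$ and $\sigma\,\partial/\partial\sigma$, and let

$$M(w,t)=1+\sqrt n\,(|w|+|t-1|)+1/t .$$

**Lemma 1:** *Suppose that $V$ and a positive function $\Omega$, which may depend on $n$, satisfy everywhere*

$$|V|\le K_0\sqrt n,\qquad |V|+|V|^3+|\partial V|+|V||\partial V|+|\partial^2V|\le K_0\Omega,\tag{8}$$

$$\Omega(\theta\circ(w,t))\le K_0M(w,t)^{K_0}\,\Omega(\theta).\tag{9}$$

*Then there are $K$ and $n_0$, depending only on $K_0,N,r$, such that for $n\ge n_0$ and all $\theta$,*

$$|n^2s_n(\theta,\delta_V)-g_V(\theta)|\le Kn^{-1/2}\Omega(\theta).$$

The second lemma applies to all designs. For smooth $\psi$ with compact support in $\Theta$, put

$$\mathcal E(\psi)=\int\sigma^2(4a\psi_\mu^2+b\psi_\sigma^2)\,dm .$$

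**Lemma 2:** *(a) There are $K$ and $n_0$, depending only on $N,r$, such that for $n\ge n_0$ and all $\delta$ and $\psi$,*

$$\int s_n\psi^2dm\le Kn^{-2}\mathcal E(\psi)+Kn^{-3}\int\psi^2dm .$$

*(b) For each fixed $\psi$, $\ \limsup_n n^2\sup_\delta\int s_n\psi^2dm\le\mathcal E(\psi)$.*

We use Lemma 1 with two kinds of fields. For the first, let $\phi\in(0,\pi)$ be the polar angle of $(\mu,\sigma)$, and put

$$\omega=\sin\phi,\qquad V_0=-\varepsilon_0\Big(\frac b{4a}\sin\phi\cos\phi,\ \sin\phi\Big).$$

Since $\sigma\phi_\mu=-\sin^2\phi$ and $\sigma\phi_\sigma=\sin\phi\cos\phi$, the pair $(V_0,\omega)$ satisfies (8). It satisfies (9) because $\omega(\theta\circ(w,t))\le(1+|w|+t)\,\omega(\theta)$. The linear part of $g_{V_0}$ is

$$\varepsilon_0b\big[\sin\phi\cos^2\phi+\tfrac12\sin^2\phi\,(\sin^2\phi-\cos^2\phi)\big]\ge\tfrac12\varepsilon_0b\,\omega\,(\cos^2\phi+\sin^3\phi)\ge\tfrac14\varepsilon_0b\,\omega .$$

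The quadratic part is $O(\varepsilon_0^2\omega^2)$. We fix $\varepsilon_0$ so small that

$$g_{V_0}\ge\gamma\omega.\tag{10}$$

This margin will absorb the error term of Lemma 1.

For the second kind, use (3) to identify functions on $\Theta$ with axially symmetric functions on $\mathbb R^3$. For smooth positive $u$, put $V^u=(2\sigma u_\mu/u,\ \sigma u_\sigma/u)$. Then

$$g_{V^u}=-\frac{\sigma^2}{u}\Big[4au_{\mu\mu}+b\Big(u_{\sigma\sigma}+\frac{u_\sigma}{\sigma}\Big)\Big]=-b\sigma^2\frac{\Delta u}{u},\tag{11}$$

where $\Delta$ is the Laplacian of $\mathbb R^3$. Likewise, with $dx$ denoting volume in $\mathbb R^3$,

$$\sigma^2dm=\frac{\sqrt{a/b}}{\pi}\,dx,\qquad \mathcal E(\psi)=\frac{\sqrt{ab}}\pi\int\|\nabla\psi\|^2dx .\tag{12}$$

So this two-parameter problem is governed by potential theory in three dimensions.

**A set of sources.** We now prove Theorem 2. In the definition of $\operatorname{Cap}(\hat A)$ it is enough to use axially symmetric test functions, by averaging over rotations. They may also be taken smooth and zero near the axis, since a line has capacity zero. By (12), the infimum of $\mathcal E(\psi)$ subject to $\psi\ge1$ on $A$ is $4\sqrt{ab}\operatorname{Cap}(\hat A)$. For a safe design and such a $\psi$, we have $\int_As_n\,dm\le\int s_n\psi^2dm$. Lemma 2(b) gives the upper bound.

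For the lower bound, fix $\kappa\in(0,1)$. Let $\pi_\kappa$ be the contraction of ratio $\kappa$ toward an interior point of $A$. The set $B=\pi_\kappa(A)$ lies in the interior of $A$. The second coordinate of $\pi_\kappa\theta$ is at least $\kappa\sigma$, so composition with $\pi_\kappa$ multiplies the Dirichlet integral in (12) by at most $1/\kappa$. Hence

$$\operatorname{Cap}(\hat B)\ge\kappa\operatorname{Cap}(\hat A).$$

The equilibrium measure of $\hat B$ has mass $\operatorname{Cap}(\hat B)$, and its potential for the kernel $1/\|x\|$ is at most $1$ [12, Chapter II]. It is unique and therefore axially symmetric. Convolve it with a smooth radial probability density of small support. The result is a smooth axially symmetric density $f$, supported in $\hat A$, whose potential $u$ satisfies

$$0<u\le1,\qquad -\Delta u=4\pi f,\qquad \|\nabla^j\log u\|\le K(1+\|x\|)^{-j}\quad(j=1,2,3).$$

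It follows that $V=\kappa V^u+(1-\kappa)V_0$ satisfies (8) with $\Omega=\omega$. By Lemma 1, concavity and (10), for all large $n$,

$$n^2s_n(\theta,\delta_V)\ge\kappa g_{V^u}(\theta)\ge0\qquad\text{for every }\theta .$$

Thus $\delta_V$ is safe. By (11) and (12),

$$n^2\int_As_n\,dm\ge4\kappa\sqrt{ab}\int\frac fu\,dx\ge4\kappa^2\sqrt{ab}\operatorname{Cap}(\hat A).$$

Letting $\kappa\to1$ proves Theorem 2. ∎

**A nominal source.** To prove Theorem 3, we may take $\theta_0=(0,1)$ after an affine change of the data.

Choose a smooth function $\zeta$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and put

$$\psi(\theta)=\zeta\left(\frac{\log\|\theta-\theta_0\|}{\log(\lambda/\sqrt n)}\right).$$

For large $n$, this function equals $1$ on $A_n$ and has compact support in $\Theta$. Integration in polar coordinates gives $\mathcal E(\psi)\le K/\log n$ and $\int\psi^2dm\le K$. By Lemma 2(a), every safe design has $\int_{A_n}s_n\,dm\le K/(n^2\log n)$. Since $m(A_n)$ has order $1/n$, the upper bound follows.

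For the lower bound, let $\varepsilon=\lambda'/\sqrt n$, where $\lambda'\ge\max(\lambda,1)$ will be chosen below. Take $n$ so large that $\varepsilon\le1/4$. Until $\lambda'$ is chosen, all constants are independent of it. Let $\Gamma$ be the unit circle associated with $\theta_0$ by (3), and define

$$u(x)=\int_\Gamma k(x-x')\,dx',\qquad k(x)=\frac{\arctan(\|x\|/\varepsilon)}{\|x\|},$$

where the integral is with respect to arc length. The kernel is smooth, and

$$k\asymp(\varepsilon+\|x\|)^{-1},\qquad \|\nabla^jk\|\le K(\varepsilon+\|x\|)^{-1-j},\qquad -\Delta k=\frac{2\varepsilon}{(\varepsilon^2+\|x\|^2)^2}.$$

Here $\asymp$ means that the ratio lies between positive constants.

Put $\rho=\varepsilon+\operatorname{dist}(x,\Gamma)$ and $\Lambda=\log(e+1/\rho)$. If $\vartheta\in[-\pi,\pi]$ is the angle about the axis between $x$ and $x'\in\Gamma$, then $\varepsilon+\|x-x'\|\asymp\rho+|\vartheta|$. Integrating over $\vartheta$ yields

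$$u\asymp\frac{\Lambda}{1+\rho},\qquad \|\nabla^j\log u\|\le\frac{K}{\rho^{j}\Lambda}\quad(j=1,2,3),\qquad -\frac{\Delta u}{u}\asymp\frac{\varepsilon}{\rho^3\Lambda}.\tag{13}$$

Set

$$V=\tfrac12(V^u+V_0),\qquad q=\sigma/\rho,\qquad \Omega=\omega+q^3/\Lambda .$$

By (13), $|\partial^jV^u|\le K(q+q^{j+1})/\Lambda$ for $j=0,1,2$. Since $\sigma\le1+\rho$ and $\rho\ge n^{-1/2}$, we also have $q\le2\sqrt n$. We distinguish two regions:

- If $\rho\le1/2$, then $1/2\le\sigma\le3/2$ and $q\ge1$.
- If $\rho>1/2$, then $\|x\|\le3\rho$, so $q\le K\omega\le K$.

These bounds verify (8).

To verify (9), mark quantities at $\theta\circ(w,t)$ with a prime. The distance between the two parameter points is at most $\sigma'M^2/\sqrt n$, and $\sigma'\le2\sqrt n\,\rho'$. Hence $\rho\le KM^2\rho'$. Both $\rho^{-3}/\Lambda$ and $\Lambda$ decrease with $\rho$, so

$$q'^3/\Lambda'\le Kt^3M^6\,q^3/\Lambda .$$

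Together with the bound already found for $\omega$, this gives (9).

Finally, (10), (11), (13) and the same two regions give

$$g_V\ge\gamma\Big(\omega+\frac{\varepsilon\sigma^2}{\rho^3\Lambda}\Big)\ge\gamma'\varepsilon\,\Omega .$$

By Lemma 1, $n^2s_n\ge(\gamma'\lambda'-K)n^{-1/2}\Omega$ on all of $\Theta$. Choose $\lambda'$ so that $\gamma'\lambda'-K\ge1$. Then $\delta_V$ is safe. On $A_n$ we have $\rho\asymp n^{-1/2}$, so that $\Omega\ge\gamma n^{3/2}/\log n$ and $s_n\ge\gamma/(n\log n)$. This proves Theorem 3. ∎

## APPENDIX

In this appendix we establish the properties of $D$ and $C_n$ used above, and prove the two lemmas.

**The distortion function.** For strictly increasing levels put $\Delta_j=c_{j+1}-c_j$, with $\Delta_0=\Delta_N=\infty$. Then

$$\frac{\partial D}{\partial c_j}=-r\int_{-\Delta_{j-1}/2}^{\Delta_j/2}\operatorname{sgn}(e)\,|e|^{r-1}\varphi(c_j+e)\,de .\tag{14}$$

Thus $D$ is smooth there, and each derivative is bounded by a constant times a power of $1+\|C\|+1/\min_j\Delta_j$.

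By (14), the off-diagonal entries of $H$ are nonpositive. To find the row sums, differentiate (14) under a common shift of the levels, using $\varphi'(x)=-x\varphi(x)$ and the vanishing of (14) at $C^*$. The $j$-th row sum is $rD_j$, where $D_j>0$ is the distortion contributed by the $j$-th cell. So $H$ is strictly diagonally dominant with positive diagonal, hence positive definite. By symmetry, $\mathbf 1^{\top}HC^*=r\sum_jD_jc_j^*=0$.

The minimum of $D$ is well separated:

$$\inf\{D(C):\|C-C^*\|\ge\eta\}>D(C^*)\qquad(\eta>0).\tag{15}$$

Indeed, a minimizing sequence has a subsequence converging in $[-\infty,\infty]^N$. By Fatou's lemma, its finite limiting levels have distortion at most $D(C^*)$. They must therefore be the $N$ levels of $C^*$.

We have $R_n\le E\,D(W+TC^*)\to D(C^*)$, and $(W,T)\to(0,1)$ in probability. Hence (15) gives $C_n\to C^*$.

From now on $M=M(W,T)$. Each fixed moment of $M$ is bounded for large $n$. Moreover $ET=1+O(1/n)$ and $E(T-1)^2=1/(2n)+O(n^{-2})$. Put

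$$U=T\,\nabla D(W+TC_n).$$

Optimality of $C_n$ gives $EU=0$. Expanding this identity about $(W,T)=(0,1)$ gives $\nabla D(C_n)=O(1/n)$. Since $H$ is nonsingular, $C_n-C^*=O(1/n)$. Taylor's formula now yields (2), as well as

$$U=H\big(W\mathbf 1+(T-1)C^*\big)+O(M^K/n).\tag{16}$$

**Proof of Lemma 1.** Here let $\ell(w,t)=D(w+tC_n)$ and $V'=V(\theta\circ(W,T))$. The risk of $\delta_V$ is $E\,\ell\big((W,T)+TV'/n\big)$, and $|V'|/n\le1/2$ for large $n$. Therefore

$$-s_n=\frac1nE[V'\cdot T\nabla\ell]+\frac1{2n^2}E\big[V'^{\top}(T^2\nabla^2\ell)V'\big]+O\big(n^{-3}E[M^K|V'|^3]\big).\tag{17}$$

Since $T\nabla\ell=(\mathbf 1\cdot U,\,C_n\cdot U)$, it has mean zero. By (16) and the estimate for $C_n$,

$$T\nabla\ell=\big(2aW,\,2b(T-1)\big)+O(M^K/n),\qquad T^2\nabla^2\ell=\operatorname{diag}(2a,2b)+O(M^K/\sqrt n).$$

Expand along the segment from $(0,1)$ to $(W,T)$. Conditions (8) and (9) give

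$$V'=V+W\sigma V_\mu+(T-1)\sigma V_\sigma+O(M^K\Omega/n),$$

$$a\alpha'^2+b\beta'^2=a\alpha^2+b\beta^2+O(M^K\Omega/\sqrt n),$$

where unprimed quantities are evaluated at $\theta$.

In the first term of (17), the constant $V$ contributes nothing. That term is therefore $n^{-2}(2a\sigma\alpha_\mu+b\sigma\beta_\sigma)+O(n^{-5/2}\Omega)$. The second term is $n^{-2}(a\alpha^2+b\beta^2)+O(n^{-5/2}\Omega)$, and the third is $O(n^{-3}\Omega)$. ∎

**Proof of Lemma 2.** By sufficiency, we may regard $C$ in (1) as a randomized function of $x=(\bar X,S)$. For fixed $x\in\Theta$, let $\Psi$ be the value of $\psi$ at the point $\theta$ solving $\theta\circ(W,T)=x$. Invariance of $m$ gives

$$\int s_n\psi^2dm\le\int\sup_C E\big[\{D(W+TC_n)-D(W+TC)\}\Psi^2\big]\,dm(x).\tag{18}$$

Fix $\eta\in(0,1)$. Choose a small $\eta_1>0$ and then a smaller $\eta_2\in(0,1/2)$. Let $F$ be the event that $Z:=|W|+|T-1|\le\eta_2$. For large $n$, on $F$, the difference $D(W+TC)-D(W+TC_n)$ has the following lower bounds, where $h=C-C_n$:

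- If $\|h\|\le\eta_1$, it is at least $h\cdot U+\frac12(1-\eta)h^{\top}Hh$, by continuity of the Hessian.
- If $\|h\|>\eta_1$, it is nonnegative, by (15).

The complement of $F$ contributes at most $E[D(W+TC_n);F^c]\int\psi^2dm$ to (18), and this expectation is $O(n^{-3})$. Let $E'$ denote expectation conditional on $F$. Completing the square in $h$ gives

$$\int s_n\psi^2dm\le\frac1{2(1-\eta)}\int I_n\,dm+Kn^{-3}\int\psi^2dm,\tag{19}$$

where

$$I_n=\frac{v^{\top}H^{-1}v}{E'\Psi^2},\qquad v=E'[U\Psi^2],$$

and $0/0=0$.

Put $\bar\Psi=E'\Psi$. Since $EU=0$, we have $E'U=O(n^{-3})$. Write

$$v=\bar\Psi^2E'U+E'[U(\Psi-\bar\Psi)(\Psi+\bar\Psi)].$$

The Cauchy–Schwarz inequality and $\bar\Psi^2\le E'\Psi^2$ give

$$I_n\le Kn^{-6}\bar\Psi^2+K\,E'\big[\|U\|^2(\Psi-\bar\Psi)^2\big].\tag{20}$$

On $F$ we have $\|U\|\le K(Z+1/n)$. Integrating the derivative of $\psi$ along the segment from $\theta$ to $\theta\circ(W,T)$, and using invariance of $m$, gives

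$$\int(\Psi-\psi(x))^2dm(x)\le KZ^2\mathcal E(\psi).$$

Hence $\int(\Psi-\bar\Psi)^2dm\le K(Z^2+1/n)\mathcal E(\psi)$. Also $\int\bar\Psi^2dm\le\int\psi^2dm$. Substituting in (20), and then in (19) with $\eta=1/2$, proves (a).

For (b), fix $\psi$. By (20), the functions $n^2I_n$ are uniformly bounded, and they vanish outside a fixed compact subset of $\Theta$. Writing $x=(\mu,\sigma)$, we have on $F$

$$\Psi=\psi-W\sigma\psi_\mu-(T-1)\sigma\psi_\sigma+O(Z^2).$$

Together with (16), this gives

$$nv\to-\sigma\psi\,H(2\psi_\mu\mathbf 1+\psi_\sigma C^*),\qquad E'\Psi^2\to\psi^2 .$$

Thus, wherever $\psi\ne0$,

$$n^2I_n\to2\sigma^2(4a\psi_\mu^2+b\psi_\sigma^2).$$

Almost every zero of $\psi$ is also a zero of $\nabla\psi$, and at such a point (20) gives $n^2I_n\to0$. Apply dominated convergence in (19), and then let $\eta\to0$. ∎
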